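# Reframing Away Contingent Thinking Can Require Exponentially Long Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Piermont and Zuazo-Garin's model of subjective implication, an agent can understand "and," "or," and "not" and still be unable to reason by cases. We ask how long the description of a bid must be for every such agent to see that truthful bidding beats asking for extra goods. In a Vickrey auction with $n$ goods, a single-minded bidder, and a gross-substitutes rival, the answer is $2^{\Theta(n)}$. The lower bound is unconditional and covers every propositional description, whatever its primitive statements mean. For a bidder who reasons by cases, length $n^{O(\log n)}$ suffices. For a small constant $c>0$, the bound remains exponential after the bidder learns an event of uniform probability at least $2^{-cn}$ and is taught $2^{cn}$ true implications. When nested abbreviations are allowed and there are infinitely many goods, the shortest description is governed by monotone circuit complexity.

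## 1 Introduction

People often overlook dominant strategies, and how often they do depends on how the problem is presented (Kagel, Harstad and Levin, 1987; Breitmoser and Schweighofer-Kodritsch, 2022; Esponda and Vespa, 2024). One response is to use only mechanisms that need no contingent thinking (Li, 2017), but these are scarce. Another is to keep the mechanism and describe it better (Gonczarowski, Heffetz and Thomas, 2026). The second response would give up no efficiency. This paper establishes a limit to it.

Such a limit requires a model of how a decision maker (DM) understands an *arbitrary* description. Piermont and Zuazo-Garin (2020), henceforth PZ, provide one. Their DM bets on statements, and her preferences reveal which statements she takes to imply which others. PZ axiomatize her understanding of each connective and observe that she may recognize dominance under one description and miss it under another. We take up the design problem that this leaves open: how concise can a successful description be?

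Call a DM *literate* if she satisfies PZ's axioms for conjunction, disjunction, and negation, together with contraposition and double negation. She can parse statements of any length and chain any number of implications. She need not be able to reason by cases. A description is *transparent* if every literate DM perceives the relevant dominance relations.

*Example 1.* A bidder needs all the goods in a bundle $a$. She names a bundle, and wins it at no cost if her rival can spare it. Naming a larger bundle $b\supseteq a$ can only hurt her.

Suppose that the rival values goods separately, and let $p_i$ mean "the rival does not want good $i$." The bid $\{1,2\}$ wins if $p_1\wedge p_2$. The bid $\{1\}$ might be described by a table of cases, as winning if
$$(p_1\wedge p_3)\vee(p_1\wedge\neg p_3).$$
A literate DM can fail to see that the first condition implies the second, because she would have to consider $p_3$ and $\neg p_3$ in turn. This resembles the disjunction effect of Tversky and Shafir (1992).

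Here reframing works. Say that $a$ wins if $\bigwedge_{i\in a}p_i$. Asking for more goods then visibly adds conditions. □

Our main result (Theorem 2) exhibits a Vickrey auction in which every transparent description is exponentially long. The designer may invent any vocabulary, use unlimited computation, and describe different bids in unrelated ways. Nevertheless, under any description of subexponential length, there is a literate DM who believes no false implication and yet misses almost all the dominance relations. For a suitable belief, she strictly prefers a dominated bid for almost every bundle she might need (Corollary 3). One further axiom, reasoning by cases, lowers the required length to $n^{O(\log n)}$ (Theorem 1).

*Example 1 (continued).* Now let the goods be linear measurements of an unknown binary vector. The rival values a set of goods by the number of independent measurements in it. His bid takes fewer than $n^2$ bits, and Gaussian elimination determines the outcome. It is still true that if he can spare $b$, he can spare each $a\subseteq b$. But to make this evident to every literate DM, the designer must give some bid a winning condition of length $2^{\Omega(n)}$. □

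PZ distinguish two other ways in which reasoning improves: learning an event and realizing an implication. Theorem 5 shows that the bound survives a linear amount of information together with exponentially many realized implications. Theorem 6 shows that a DM who can make a few nested suppositions is still subject to it. Theorem 7 allows nested abbreviations, in a market with infinitely many goods.

The language throughout is propositional. A claim about "all bundles" must either be spelled out instance by instance or be treated as an unanalyzed primitive. The results therefore do not apply to a DM who accepts a general principle and instantiates it herself. They are also asymptotic, with small, unoptimized constants.

Section 2 gives the model and the main result. Section 3 treats updating, and Section 4 treats suppositions and abbreviations. Section 5 discusses earlier work. All proofs are in the Appendix.

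## 2 Describing Dominance

Statements are built from countably many *atoms* using $\neg$ and the binary connectives $\wedge,\vee$. The *length* of a statement is its number of occurrences of atoms, and its *parts* are its subformulas. The designer has a state-space $\Omega$ and may let each atom stand for any event. Classical logic then assigns an event $[\![\varphi]\!]$ to each statement $\varphi$.

**2.1 Literacy.** As in PZ, a *contingency* $\Phi$ is a nonempty set of statements, and the bet $x_\Phi$ pays $x\ge0$ if some member of $\Phi$ is true. The DM has a reflexive and transitive preference over bets. She *perceives that $\Phi$ implies $\Psi$*, written $\Phi\Rightarrow\Psi$, if
$$x_{\Psi\cup\Gamma}\sim x_{\Phi\cup\Psi\cup\Gamma}\quad\text{for all }x\text{ and }\Gamma.$$
We identify $\varphi$ with $\{\varphi\}$. PZ show that $\Rightarrow$ is a preorder, and that $\Phi\cup\Phi'\Rightarrow\Psi$ exactly when $\Phi\Rightarrow\Psi$ and $\Phi'\Rightarrow\Psi$. A contingency is *null* if it implies every contingency.

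The first three axioms below are theirs.

(**C**) *Conjunction.* $\Gamma\Rightarrow\varphi\wedge\psi$ iff $\Gamma\Rightarrow\varphi$ and $\Gamma\Rightarrow\psi$.

(**D**) *Disjunction.* $\varphi\vee\psi\Rightarrow\Gamma$ iff $\varphi\Rightarrow\Gamma$ and $\psi\Rightarrow\Gamma$.

(**N**) *Negation.* Whatever implies both $\varphi$ and $\neg\varphi$ is null, and every $\Gamma$ implies $\{\varphi,\neg\varphi\}$.

(**CP**) *Contraposition.* If $\varphi\Rightarrow\psi$ then $\neg\psi\Rightarrow\neg\varphi$. Also, $\varphi$ and $\neg\neg\varphi$ imply each other.

(**S**) *Splitting.* $\varphi\Rightarrow\{\varphi\wedge\sigma,\ \varphi\wedge\neg\sigma\}$.

**Definition 1** (Literacy). A DM is *literate* if she satisfies **C**, **D**, **N**, and **CP**. She *reasons by cases* if she also satisfies **S**.

A literate DM knows that either $\sigma$ or $\neg\sigma$ holds. What she may lack is the ability to carry another fact into each of the two cases.

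**2.2 Descriptions.** Each bid is a bundle $a$ and wins on an event $Y_a$, where $Y_b\subseteq Y_a$ whenever $a\subseteq b$. This monotonicity is what makes it dominant for a single-minded bidder to name the bundle she needs (Lehmann, O'Callaghan and Shoham, 2002).

**Definition 2** (Transparency). A *description* gives each bid $a$ a statement $\varphi_a$ with $[\![\varphi_a]\!]=Y_a$. Its *length* is the greatest length of any one $\varphi_a$. For $a\subseteq b$, the DM *sees* the pair $(a,b)$ if $\varphi_b\Rightarrow\varphi_a$. The description is *transparent* if every literate DM sees every such pair.

The designer does not know which bundle the DM needs, so one description must serve for all comparisons. Accuracy alone is no constraint on length, since he can use a single atom for each bid.

**2.3 The Vickrey Auction.** There are $n$ goods. Put $d=\lfloor n/12\rfloor$. A state $\omega=(\omega_1,\dots,\omega_n)$ attaches a vector in $\mathbb F_2^d$ to each good, and the rival values a set $S$ at
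$$\operatorname{rk}_\omega(S)=\dim\operatorname{span}\{\omega_i:i\in S\}.$$
This is a matroid rank function and hence a gross-substitutes valuation.

The DM bids $\tfrac12$, her value, for one bundle, and receives that bundle or nothing. Under the Vickrey rule, the bid $a$ wins on
$$Y_a=\{\omega:\operatorname{rk}_\omega([n]\setminus a)=\operatorname{rk}_\omega([n])\},$$
and she never pays. If she needs $a$, bidding $b\supseteq a$ is therefore the bet that pays $\tfrac12$ on $\varphi_b$. Call this the *rank auction*.

**Theorem 1.** *The rank auction has:*

1. *a transparent description of length at most $2^n$;*
2. *a description of length $n^{O(\log n)}$ under which every DM who reasons by cases sees every pair.*

The first description lists every sub-bundle that the rival must be able to spare. Up to the constant in the exponent, no transparent description does better.

To count missed comparisons, let $\nu$ be the following distribution on pairs. Draw $a$ uniformly, and then draw $b$ uniformly among the supersets of $a$. Here and below, "large $n$" means that $n$ exceeds an absolute constant.

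**Theorem 2.** *Let $n$ be large. For every description of the rank auction of length $s$, with any atoms, there is a literate DM who perceives only true implications between statements and who sees a set of pairs of $\nu$-probability at most*
$$4s^2\,2^{-n/1000}.$$
*In particular, every transparent description has length at least $2^{n/2000-1}$.*

Since $\Rightarrow$ is transitive, any shorter description leaves her unable to see some pair that differs in a single good. The failure can also appear in her choices.

**Corollary 3.** *For every description of the rank auction of length at most $2^{n/4000}$, there is a literate DM with the following properties. She perceives only true implications between statements, and she maximizes expected utility on a subjective state-space. For a fraction $1-o(1)$ of the bundles $a$, she strictly prefers some dominated bid $b\supsetneq a$ to the truthful bid.*

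**2.4 Outline of the Argument.** Take a state in which $a$ loses and another in which $b$ wins. If the DM sees $(a,b)$ without reasoning by cases, her argument leads from these two states to a shared atom on which they differ. It thereby partitions the pairs of such states into rectangles. The sides of these rectangles come from two short lists, one depending only on $a$ and the other only on $b$.

Averaging over $(a,b)$ gives an identity between matrices indexed by pairs of states. In the rank auction, one side is close to the all-ones matrix. The other is a short sum of matrices with zero diagonal. Closeness in operator norm does not ordinarily control the diagonal. The main step shows that here each summand has a low-rank approximation that keeps its zero trace, with an error too small to make up the difference.

**2.5 Other Auctions.** The proof uses only the events $Y_a$, and these arise elsewhere.

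**Corollary 4.** *Every transparent description has length $2^{\Omega(n)}$ in each of the following settings.*

1. *The DM faces the same rival in a Vickrey auction, but her bid $a$ is additive, with value $2$ for each good in $a$. The statement $\varphi_a$ describes when she pays nothing.*
2. *The DM bids $\tfrac12$ for a bundle in a Vickrey auction against single-minded rivals, where the numbers of goods and of rivals are suitable polynomials in $n$.*
3. *The vectors $\omega_i$ span $\mathbb F_2^d$, and the rival values spanning sets at $1$ and other sets at $0$. The DM values her bundle at $\gamma=(\sqrt5-1)/2$. The allocation is made by any deterministic rule that always attains more than a fraction $\gamma\approx0.618$ of the optimal welfare.*

## 3 Information and Instruction

Return to the rank auction, and let $\mu$ be the uniform distribution on $\Omega$. The designer now has an instrument for each of PZ's two kinds of updating.

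**3.1 Learning an Event.** The designer may disclose a nonempty event $E$ and then write a new description, which need only be accurate on $E$. That is, $[\![\varphi_a]\!]\cap E=Y_a\cap E$ for each $a$.

**3.2 Realizing Implications.** A *lesson* is a pair of statements $(\rho,\rho')$ with $[\![\rho]\!]\cap E\subseteq[\![\rho']\!]$. The DM has *learned* it if $\rho\Rightarrow\rho'$. Lessons may have any length and may depend on both $E$ and the description. They can define terms, state facts, or supply the conclusions of particular arguments by cases. A literate DM also draws every consequence that her axioms yield from them.

**Theorem 5.** *Let $n$ be large. Fix a nonempty event $E$, a description of length $s$ that is accurate on $E$, and $m$ lessons. There is a literate DM who has learned all the lessons, whose perceived implications between statements are all true on $E$, and who sees a set of pairs of $\nu$-probability at most*
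$$\frac{4s^2(4m+1)^2}{\mu(E)}\,2^{-n/1000}.$$

For example, let $\mu(E)\ge2^{-n/5000}$ and $m\le2^{n/5000}$. Then she sees every pair only if $s\ge2^{n/5000}/10$.

Each instrument succeeds in a large enough dose. The designer could reveal the state, or teach all the one-good comparisons. The theorem says that moderate doses fail even when they are combined.

## 4 Suppositions and Abbreviations

**4.1 Limited Reasoning by Cases.** A DM might manage a few case distinctions without satisfying **S** in general. Say that she *refutes* a statement $\chi$ at depth $0$ if she regards it as null. She refutes it at depth $\ell+1$ if she does so at depth $\ell$, or if she refutes both $\chi\wedge\sigma$ and $\chi\wedge\neg\sigma$ at depth $\ell$ for some supposition $\sigma$.

She *verifies* $(a,b)$ at depth $\ell$ if she refutes $\neg\varphi_a\wedge\varphi_b$ at that depth, with every supposition a part of $\varphi_a$ or of $\varphi_b$. Suppositions may be chosen adaptively, and differently for each pair.

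**Theorem 6.** *Let $n$ be large. For every description of the rank auction of length $s$, there is a literate DM who, for each $\ell$, verifies at depth $\ell$ a set of pairs of $\nu$-probability at most*
$$4s^2(8s)^{2\ell}\,2^{-n/1000}.$$

Thus verifying every pair requires $(\ell+1)\log(8s)=\Omega(n)$. Under a description of polynomial length, she must nest $\Omega(n/\log n)$ suppositions, if she can succeed at all.

**4.2 Nested Abbreviations.** An algorithmic description names intermediate statements and reuses them. To allow for this, let the *size* of a description be the greatest number of *distinct* parts of any $\varphi_a$. Size can be exponentially smaller than length. We leave open the least size of a transparent description of the rank auction. With infinitely many goods, however, the question has a general answer.

Let $f$ be a nonconstant monotone Boolean function on the subsets of $[k]$. In the *large market for $f$*, there are countably infinitely many goods, and bids contain at most $k$ of them. A state lists $k$ distinct goods $g_1,\dots,g_k$ that matter to the rival. The bid $a$ loses exactly when $f(\{i:g_i\in a\})=1$. This is the Vickrey outcome against a rival whose value falls from $1$ to $0$ when he is deprived of such a set.

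Let $M(f)$ be the least number of binary $\wedge$ and $\vee$ gates in a circuit that computes $f$ without negations.

**Theorem 7.** *In the large market for $f$, the least size of a transparent description is at least $M(f)/(2k)$ and at most $O(M(f)+k^2)$. If $f$ has a circuit with $q$ gates, negations allowed, then size $O(q+k^2)$ suffices for every DM who reasons by cases to see every pair.*

Tardos (1988) gives a constant $\delta>0$ and a polynomial-time computable family of monotone functions with $M(f)\ge2^{k^\delta}$ for infinitely many $k$. In large markets, then, abbreviations leave a gap between polynomial size and size $2^{k^{\Omega(1)}}$.

## 5 Relation to the Literature

The behavioral model and axioms **C**, **D**, and **N** come from PZ, who do not study the length or design of descriptions. The description in Theorem 1(1) is a version of Hammond's (1979) menu representation.

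Closest in aim are Gonczarowski, Heffetz and Thomas (2026). They construct menu descriptions of matching mechanisms. They also prove that an applicant-proposing description of deferred acceptance needs quadratic memory if it presents a menu and then computes the whole matching. That bound concerns descriptions with a prescribed outline. Here the outline is unrestricted, and success is defined by what the reader perceives.

Brânzei and Procaccia (2015) study mechanisms whose truthfulness can be checked efficiently. Dobzinski, Ron and Vondrák (2022) prove an exponential communication bound for dominant-strategy welfare maximization with gross substitutes, using valuations that take exponentially many bits to specify. In the rank auction, bids are short and computation is easy.

Other work measures contingent reasoning on an objective state-space. Miyashita, Nakamura and Okamoto (2026) count the cases needed to make a comparison obvious in Li's (2017) sense. By that count, each comparison above needs at most two cases: whether or not $a$ wins. Zhang (2026) studies the recognition of dominance through comparisons of neighboring strategies. Both approaches take the relevant comparisons of payoffs as available to the agent. Our results concern the cost of making them available.

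The logic of a literate DM is orthologic, which Danilov and Lambert-Mogiliansky (2006) used as a basis for expected utility. Lemma 8 adapts known material: Goldblatt's (1974) semantics, the calculus of Schulte Mönting (1981), its extension to axioms by Guilloud and Kunčak (2024), and Okada's (1999) semantic argument for cut elimination. The passage from derivations to rectangles follows Karchmer and Wigderson (1990) and Krajíček (1997).

Finally, monotone computation is known to be expensive. Pitassi and Robere (2017) prove strongly exponential bounds for monotone formulas. Göös et al. (2019) and Cavalar et al. (2025) prove monotone circuit bounds for linear-algebraic functions. Such results apply to descriptions obtained by substituting the bid into one monotone formula or circuit. Theorem 2 must also handle unrelated statements for different bids, with a different argument for each pair.

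Lemma 11 is the new ingredient that does this. It is in the spirit of Razborov's (1990) rank method and of counting within pseudorandom structures (Conlon, Fox and Zhao, 2015). Theorem 7 instead removes the dependence on the names of goods by Ramsey's theorem, a device used by Yao (1981).

## A Proofs

**A.1 Preliminaries: A Literate DM.** A statement is *normal* if negation is applied only to atoms. Let $\varphi^*$ be the normal statement obtained from $\varphi$ by De Morgan's laws and the removal of double negations. It has the same length as $\varphi$. We view a normal statement as a binary tree whose leaves are *literals*, that is, atoms or negated atoms.

Fix a nonempty event $E$ and a set of lessons. Let $\bowtie$ ("clashes with") be the smallest relation on normal statements closed under the following rules and their mirror images.

- (R1) $p\bowtie\neg p$ for each atom $p$.
- (R2) If $\alpha\bowtie\gamma$ or $\beta\bowtie\gamma$, then $\alpha\wedge\beta\bowtie\gamma$.
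- (R3) If $\alpha\bowtie\gamma$ and $\beta\bowtie\gamma$, then $\alpha\vee\beta\bowtie\gamma$.
- (R4) If $\alpha\bowtie\alpha$, then $\alpha\bowtie\gamma$.
- (R5) If $(\rho,\rho')$ is a lesson, $\alpha\bowtie(\neg\rho)^*$, and $\rho'^*\bowtie\gamma$, then $\alpha\bowtie\gamma$.

The relation is symmetric. By induction on derivations it is *sound*: clashing statements are never both true at a state in $E$. If there are no lessons, they are never both true under any assignment to the atoms.

**Lemma 8.** *There is a literate DM who has learned every lesson, and for whom:*

1. *$\varphi\Rightarrow\psi$ only if $\varphi^*\bowtie(\neg\psi)^*$;*
2. *$\chi$ is null only if $\chi^*\bowtie\chi^*$.*

*Proof.* For a set $S$ of normal statements, let $S^\perp$ collect those that clash with every member of $S$. Call $S$ *closed* if $S=S^{\perp\perp}$. The closed sets form a complete lattice, in which meet is intersection and join is the closure of the union. On this lattice, $\perp$ is an order-reversing involution. By (R4), the least closed set is $O=\{\alpha:\alpha\bowtie\alpha\}$, and $S\cap S^\perp=O$ for closed $S$. Hence the join of $S$ and $S^\perp$ is the greatest closed set.

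Put $\langle p\rangle=\{\neg p\}^\perp$. Extend $\langle\cdot\rangle$ to all statements by reading $\neg,\wedge,\vee$ as $\perp$, meet, and join, and to contingencies by taking joins. Then $\langle\varphi\rangle=\langle\varphi^*\rangle$.

We claim that
$$\alpha\in\langle\alpha\rangle\quad\text{for every normal }\alpha.\tag{1}$$
For literals, this follows from (R1) and from $\neg p\in\{\neg p\}^{\perp\perp}$. By (R2), a closed set containing $\alpha$ or $\beta$ contains $\alpha\wedge\beta$. By (R3), a closed set containing both contains $\alpha\vee\beta$. Induction gives (1).

Let the DM's state-space $W$ consist of the normal statements outside $O$. It is countable, and it is nonempty by soundness. Take any full-support probability $\pi$ on $W$. Put $t(\Phi)=\langle\Phi\rangle\setminus O$, and let her value $x_\Phi$ at $x\,\pi(t(\Phi))$. Nested events of equal probability coincide, so
$$\Phi\Rightarrow\Psi\quad\text{iff}\quad\langle\Phi\rangle\subseteq\langle\Psi\rangle.$$
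Axioms **C**, **D**, **N**, and **CP** are now the lattice properties above.

If $\varphi\Rightarrow\psi$, then (1) gives $\varphi^*\in\langle\psi\rangle$ and $(\neg\psi)^*\in\langle\psi\rangle^\perp$, so these two statements clash. If $\chi$ is null, then $\chi^*\in\langle\chi\rangle=O$.

Finally, take a lesson $(\rho,\rho')$, any $\alpha\in\langle\rho\rangle$, and any $\gamma\in\langle\rho'\rangle^\perp$. By (1), $\alpha\bowtie(\neg\rho)^*$ and $\rho'^*\bowtie\gamma$. Rule (R5) gives $\alpha\bowtie\gamma$. Thus $\langle\rho\rangle\subseteq\langle\rho'\rangle^{\perp\perp}=\langle\rho'\rangle$. ∎

By part 1 and soundness, every implication between statements that this DM perceives is true on $E$.

**A.2 Derivations and Rectangles.** Given a normal statement $\alpha$, attach an event $U_u$ to each node $u$ of its tree.

- The root receives $E\cap[\![\alpha]\!]$.
- Both children of a conjunction $u$ receive $U_u$.
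- The children $u_1,u_2$ of a disjunction $u$ receive $U_u\cap[\![u_1]\!]$ and $U_u\setminus[\![u_1]\!]$, respectively.

Then $U_u\subseteq E\cap[\![\alpha]\!]\cap[\![u]\!]$. Define events $V_v$ in the same way for the nodes of a normal statement $\beta$.

Let $\mathcal Z$ consist of the events $[\![\rho]\!]$, for lessons $(\rho,\rho')$, and their complements. Call $U_u\times V_v$ *separated* if $u$ and $v$ are opposite literals, or if some $Z\in\mathcal Z$ contains $U_u$ and is disjoint from $V_v$. Call a set *tiled* if it is a disjoint, possibly empty, union of separated rectangles.

**Lemma 9.** *The set $(E\cap[\![\alpha]\!])\times(E\cap[\![\beta]\!])$ is tiled if either:*

1. *$\alpha\bowtie\beta$; or*
2. *there are no lessons and $\alpha\wedge\beta$ clashes with itself.*

*Proof.* (1) We show that $u\bowtie v$ makes $U_u\times V_v$ tiled, by induction on the derivation.

- Under (R1), the rectangle is separated.
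- Under (R2), it equals the rectangle of the premise.
- Under (R3), it is the disjoint union of the rectangles of the two premises.
- Under (R4), it is empty by soundness.
- Under (R5), soundness places one side inside $[\![\rho]\!]$ and the other outside it, so the rectangle is separated.

(2) Put $\chi=\alpha\wedge\beta$, and take a derivation of $\chi\bowtie\chi$ of least height. This clash occurs nowhere earlier in the derivation, so the last rule is (R2). By symmetry, suppose that its premise is $\alpha\bowtie\chi$.

We show by induction that each earlier clash $u\bowtie\chi$, with $u$ a node of $\alpha$, makes $U_u\times(E\cap[\![\beta]\!])$ tiled. Rules (R2)–(R4) applied to $u$ are handled as in part 1. Rule (R4) cannot have the premise $\chi\bowtie\chi$. The remaining possibility is (R2) applied to $\chi$. If its premise is $u\bowtie\alpha$, then $U_u$ is empty by soundness. If its premise is $u\bowtie\beta$, the induction in part 1 applies. ∎

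**A.3 The Trace Bound.** This subsection concerns the rank auction. Give $\Omega$ the measure $\mu$, and give $a$ and $b$ their marginal distributions under $\nu$. Thus goods belong to $a$ independently with probability $\tfrac12$, and to $b$ independently with probability $\tfrac34$.

A kernel $A(x,y)$ acts between the corresponding real $L^2$ spaces by $(Ah)(x)=\mathbb E_yA(x,y)h(y)$. Write $\|A\|$ for its operator norm. Its squared Hilbert–Schmidt norm $\|A\|_{\rm HS}^2$ is the mean of $A(x,y)^2$ for independent $x,y$. Let $J$ denote the all-ones kernel, and put $\lambda=(2^d-1)^{-1/2}$.

Draw $\omega$ from $\mu$, independently draw a uniform nonzero $z\in\mathbb F_2^d$, and set $a=\{i:z\cdot\omega_i=1\}$. Then $a$ is uniform. Let $T(a,\omega)$ be the density of this joint distribution relative to the product of its marginals, so that $(Th)(a)=\mathbb E[h(\omega)\mid a]$.

**Lemma 10.**

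1. *If $T(a,\omega)>0$ and $a\ne\varnothing$, then $\omega\notin Y_a$.*
2. *$\|T-J\|\le\lambda$.*
3. *Let $F(a,\omega)=T(a,\omega)\mathbf 1[\omega\in U_a]$ for arbitrary events $U_a$. Let $\Pi$ be an orthogonal projection on $L^2(\Omega)$ of rank at most $r$, where $r\ge1$ and $\lambda^2r^3\le1$. Then $\|F\Pi\|_{\rm HS}\le3$.*

*Proof.* (1) For some $z$, every vector outside $a$ is orthogonal to $z$, while those in $a$ are not. Removing $a$ therefore lowers the rank.

(2) Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence the $2^d-1$ bundles $\{i:z\cdot\omega_i=1\}$ are uniform and pairwise independent. The function $T^*h$ is the average of $h$ over these bundles, so it has mean $\mathbb Eh$ and variance $\lambda^2\operatorname{Var}h$. This proves (2). Taking adjoints, every function $h$ on $\Omega$ satisfies
$$\mathbb E_a\big(\mathbb E[h\mid a]-\mathbb Eh\big)^2\le\lambda^2\,\mathbb Eh^2.\tag{2}$$

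(3) Let the vector $e(\omega)$ list the values at $\omega$ of an orthonormal basis of the range of $\Pi$. Then $\mathbb E\,ee^\top=I$, $\mathbb E|e|^2\le r$, and
$$\|F\Pi\|_{\rm HS}^2=\mathbb E_a\big|\mathbb E[\mathbf 1_{U_a}e\mid a]\big|^2.$$
Write $e=e'+e''$, where $e'=e\,\mathbf 1[|e|\le r]$.

For the first part, put $C_a=\mathbb E[e'e'^\top\mid a]$ and $\bar C=\mathbb E\,e'e'^\top$, so that $\|\bar C\|\le1$. Cauchy–Schwarz, applied in each unit direction, gives
$$\big|\mathbb E[\mathbf 1_{U_a}e'\mid a]\big|^2\le\|C_a\|\le1+\|C_a-\bar C\|_{\rm Frob},$$
where the last norm is the Frobenius norm. Applying (2) to each entry gives
$$\mathbb E_a\|C_a-\bar C\|_{\rm Frob}^2\le\lambda^2\,\mathbb E|e'|^4\le\lambda^2r^3\le1.$$
Hence $\mathbb E_a|\mathbb E[\mathbf 1_{U_a}e'\mid a]|^2\le2$.

For the second part, $|e''|\le|e|^2/r$, so $\mathbb E|e''|\le1$. By (2),
$$\mathbb E_a\big|\mathbb E[\mathbf 1_{U_a}e''\mid a]\big|^2\le\mathbb E_a\big(\mathbb E[\,|e''|\mid a]\big)^2\le1+\lambda^2r\le2.$$
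The triangle inequality gives $\|F\Pi\|_{\rm HS}\le2\sqrt2$. ∎

**Lemma 11.** *Let $n$ be large, $E\subseteq\Omega$, and $N\ge1$. For all bundles $a,b$ and all $i,j\in[N]$, fix events satisfying*
$$U_{a,i}\subseteq Z_{a,i},\qquad V_{b,j}\cap Z'_{b,j}=\varnothing.$$
*Let $P$ be a set of pairs $a\subseteq b$. Suppose that for each $(a,b)\in P$, the set $(E\setminus Y_a)\times(E\cap Y_b)$ is a disjoint union of rectangles $U_{a,i}\times V_{b,j}$ with $Z_{a,i}=Z'_{b,j}$. Then*
$$\mu(E)\,\nu(P)\le4N^2\,2^{-n/1000}.$$

*Proof.* Put $\varepsilon=2^{-n/1000}$. We may assume that $N^2\le1/\varepsilon$, since otherwise the claim is trivial. Delete from $P$ the pairs with $a=\varnothing$, which costs at most $2^{-n}$. Fix one decomposition for each remaining pair.

*Step 1: an operator identity.* Let $K(a,b)$ be the density of $\nu$ relative to the product of its marginals, and put $H=K\mathbf 1_P$. Let $H_{ij}(a,b)$ equal $H(a,b)$ if the decomposition for $(a,b)$ uses the rectangle indexed by $(i,j)$, and equal $0$ otherwise. Define
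$$F_i(a,\omega)=T(a,\omega)\mathbf 1[\omega\in U_{a,i}],$$
$$G_j(b,\omega')=\mathbf 1[\omega'\in V_{b,j}],\qquad G(b,\omega')=\mathbf 1[\omega'\in E\cap Y_b].$$
Let $I_E$ denote multiplication by $\mathbf 1_E$.

Write each decomposition as an identity between indicator functions of $(\omega,\omega')$. Multiply it by $T(a,\omega)H(a,b)$, and average over independent $a,b$. By Lemma 10(1), the condition $\omega\notin Y_a$ is redundant wherever this weight is positive. We obtain
$$Q:=I_ET^*HG=\sum_{i,j}F_i^*H_{ij}G_j.\tag{3}$$

*Step 2: $Q$ is close to rank one.* Let $b$ and $\omega'$ be independent. If $b$ loses at $\omega'$, some nonzero $z$ is orthogonal to every vector outside $b$. This has probability at most $2^d(7/8)^n$. Since $2^{1/6}\cdot\tfrac78<1$, that probability is at most $2^{-d}\le\lambda^2$. Therefore
$$\|G-JI_E\|\le\|G-JI_E\|_{\rm HS}\le\lambda.$$
Also $\|G\|\le1$, and $\|H\|\le\|K\|=1$ because $0\le H\le K$ entrywise.

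Put $R=I_EJ^*HJI_E$. Its kernel is $\nu(P)\mathbf 1_E(\omega)\mathbf 1_E(\omega')$. Together with Lemma 10(2), this gives
$$\operatorname{rank}R\le1,\qquad\operatorname{tr}R=\mu(E)\nu(P),\qquad\|Q-R\|\le2\lambda.\tag{4}$$

*Step 3: low-rank approximations with zero trace.* For a single good, the indicators of membership in $a$ and in $b$ have correlation $1/\sqrt3$. So $K$ is the $n$th tensor power of an operator with singular values $1$ and $1/\sqrt3$. Traces of products of nonnegative kernels increase with their entries. Hence
$$\operatorname{tr}\big[(H_{ij}^*H_{ij})^5\big]\le\operatorname{tr}\big[(K^*K)^5\big]=(1+3^{-5})^n\le2^{0.006n}.$$
It follows that $H_{ij}$ has at most $2^{0.006n}\varepsilon^{-10}=2^{0.016n}$ singular values above $\varepsilon$.

Group the bundles $a$ by the event $Z_{a,i}$, and the bundles $b$ by the event $Z'_{b,j}$. The kernel $H_{ij}$ vanishes unless these events agree, so it is a direct sum of blocks. In each block, keep the terms of the singular value decomposition whose singular values exceed $\varepsilon$. The resulting kernel $H'_{ij}$ is supported on the same blocks, and
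$$\operatorname{rank}H'_{ij}\le2^{0.016n},\qquad\|H_{ij}-H'_{ij}\|\le\varepsilon.$$
On each block, $U_{a,i}$ and $V_{b,j}$ are disjoint. Therefore $S_{ij}:=F_i^*H'_{ij}G_j$ satisfies
$$\operatorname{tr}S_{ij}=\mathbb E_{\omega,a,b}\,F_i(a,\omega)H'_{ij}(a,b)G_j(b,\omega)=0.$$

*Step 4: comparing traces.* Put $D=R-\sum_{i,j}S_{ij}$. Its trace is $\mu(E)\nu(P)$. For large $n$, its rank is at most
$$1+N^22^{0.016n}\le r:=2^{n/50}.$$
Since $\lambda\le2^{1-n/24}$, we also have $\lambda^2r^3\le1$ for large $n$.

Let $\Pi$ be the orthogonal projection onto the range of $D$. By (3),
$$\operatorname{tr}D=\operatorname{tr}(\Pi D)=\operatorname{tr}\big(\Pi(R-Q)\big)+\sum_{i,j}\operatorname{tr}\big((F_i\Pi)^*(H_{ij}-H'_{ij})G_j\big).$$
The first term is at most $2\lambda r$ by (4). By Lemma 10(3) and $\|G_j\|_{\rm HS}\le1$, each term of the sum is at most
$$\|F_i\Pi\|_{\rm HS}\,\|H_{ij}-H'_{ij}\|\,\|G_j\|_{\rm HS}\le3\varepsilon.$$
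Restoring the deleted pairs, we conclude that for large $n$,
$$\mu(E)\nu(P)\le3N^2\varepsilon+2\lambda r+2^{-n}\le4N^2\varepsilon.\qquad∎$$

**A.4 Proofs of the Results in the Text.**

**Lemma 12.** *If $\psi$ is a propositional consequence of $\varphi$, every DM who reasons by cases perceives $\varphi\Rightarrow\psi$.*

*Proof.* Let $\tau$ be a conjunction of literals that assigns a value to each atom of $\varphi$ and $\psi$. We claim that each statement $\chi$ in these atoms satisfies $\tau\Rightarrow\chi$ if it is true under $\tau$, and $\tau\Rightarrow\neg\chi$ otherwise.

The claim follows by induction. Atoms and true conjunctions use **C**, and true disjunctions use **D**. Negations use **CP**, and false conjunctions use **C** and **CP**. For a false disjunction, each disjunct implies $\neg\tau$ by **CP**. So does the disjunction, by **D**, and **CP** finishes the step.

If $\varphi$ is false under $\tau$, then $\varphi\wedge\tau$ is null by **N**. Otherwise $\psi$ is true under $\tau$. In both cases $\varphi\wedge\tau\Rightarrow\psi$. Applying **S** to one atom at a time gives $\varphi\Rightarrow\psi$. ∎

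*Proof of Theorem 1.* (1) Take atoms $p_a$ with $[\![p_a]\!]=Y_a$, and put $\varphi_b=\bigwedge_{a\subseteq b}p_a$. This description is accurate by monotonicity and transparent by **C**.

(2) Take an atom for each coordinate of each $\omega_i$. The rank of an $n\times n$ matrix over $\mathbb F_2$ is computable by Boolean circuits of fan-in two and depth $O(\log^2n)$ (Mulmuley, 1987). Unfolding these circuits expresses each $Y_a$ by a statement $\varphi_a$ of length $n^{O(\log n)}$. Every assignment to the atoms is a state, so $\varphi_a$ is a propositional consequence of $\varphi_b$ whenever $a\subseteq b$. Apply Lemma 12. ∎

*Proof of Theorems 2 and 5.* Take the DM of Lemma 8. Put $\alpha_a=(\neg\varphi_a)^*$ and $\beta_b=\varphi_b^*$. Every pair she sees belongs to
$$P=\{(a,b):a\subseteq b,\ \alpha_a\bowtie\beta_b\}.$$
For each pair in $P$, Lemma 9(1) tiles $(E\setminus Y_a)\times(E\cap Y_b)$.

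Form the lists for Lemma 11 as follows.

- For $a$, list $(U_u,[\![u]\!])$ for each leaf $u$ of $\alpha_a$. Also list $(U_u,Z)$ for each node $u$ and each $Z\in\mathcal Z$ containing $U_u$.
- For $b$, list $(V_v,\Omega\setminus[\![v]\!])$ for each leaf $v$ of $\beta_b$. Also list $(V_v,Z)$ for each node $v$ and each $Z\in\mathcal Z$ disjoint from $V_v$.

Each tree has at most $s$ leaves and $2s$ nodes, and $|\mathcal Z|\le2m$. So each list has at most $N=s(4m+1)$ entries. Pad shorter lists with $(\varnothing,\varnothing)$. Every separated rectangle comes from two entries with the same second component.

Lemma 11 now gives Theorem 5. Theorem 2 is the case $E=\Omega$ and $m=0$. ∎

*Proof of Corollary 3.* Keep the preceding notation, with $E=\Omega$ and no lessons. Put $c=1/4000$, so that $\nu(P)\le4\cdot2^{-2cn}$.

If $i\in a\setminus b$, then $a$ loses and $b$ wins at a state whose only nonzero vector is $\omega_i$. By soundness, therefore, $\alpha_a\bowtie\beta_b$ holds only for pairs in $P$.

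Form a family $\mathcal B$ by including each bundle independently with probability $2^{-n/2+cn}$. A fraction $1-o(1)$ of the bundles $a$ satisfy $\big||a|-n/2\big|\le cn/2$. For each of these, the expected number of supersets in $\mathcal B$ lies between $2^{cn/2}$ and $2^{3cn/2}$. Hence the probability that there is none is at most $\exp(-2^{cn/2})$.

For the same $a$, the probability that some $b\in\mathcal B$ has $(a,b)\in P$ is at most $2^{3cn/2}\nu(P\mid a)$. Averaged over $a$, this bound is $o(1)$. We can thus fix $\mathcal B$ so that, for a fraction $1-o(1)$ of the bundles $a$, some member of $\mathcal B$ contains $a$ and no $\beta_b$ with $b\in\mathcal B$ clashes with $\alpha_a$.

Each $\beta_b$ is true at $\omega=0$, so it lies in $W$. By (1), it lies in $t(\varphi_b)$. Choose the belief $\pi$ in Lemma 8 so that each $\beta_b$ with $b\in\mathcal B$ has more mass than all the states outside $\{\beta_b:b\in\mathcal B\}$ together.

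For $a$ as above, $t(\varphi_a)$ contains none of these heavy states, because each of its members clashes with $\alpha_a\in\langle\varphi_a\rangle^\perp$. So any $b\in\mathcal B$ containing $a$ has $\pi(t(\varphi_b))>\pi(t(\varphi_a))$. In particular $b\neq a$. ∎

*Proof of Corollary 4.* (1) The rival's marginal values are at most $1$. The DM therefore receives $a$ and pays $\operatorname{rk}_\omega([n])-\operatorname{rk}_\omega([n]\setminus a)$. This is zero exactly on $Y_a$, so Theorem 2 applies.

For the other parts, let $E$ be the event that the $\omega_i$ span $\mathbb F_2^d$. Then $\mu(E)\ge1-2^{d-n}\ge\tfrac12$. By Theorem 5, it suffices to obtain the winning events $Y_a\cap E$ on a family of states indexed by $E$.

(2) Fix a polynomial-size circuit that tests, from $\omega$ and $y\in\{0,1\}^n$, whether $\{\omega_i:y_i=1\}$ spans. Write its gate equations as clauses. Add unit clauses fixing $\omega$ and asserting the output, and add the clauses $y_i\vee\neg y_i$. Let $L$ be the number of clauses.

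Add a good for each clause and a good for each pair of occurrences of literals. Create a rival for each occurrence. He has value $1$ for the bundle consisting of his clause's good and the goods that pair him with opposite literals. The rival for $y_i$ in the clause $y_i\vee\neg y_i$ also needs the original good $i$.

At most $L$ rivals can be served. Serving $L$ of them amounts to choosing one literal from each clause consistently. Without the original goods in $a$, this is possible exactly when the vectors outside $a$ span. Hence, for $\omega\in E$, a bid of $\tfrac12$ for $a\subseteq[n]$ wins exactly when $\omega\in Y_a$.

(3) On $Y_a\cap E$, denying the DM her bundle attains at most a fraction $1/(1+\gamma)=\gamma$ of the optimum. On $E\setminus Y_a$, granting it attains a fraction $\gamma$. So the rule grants it exactly on $Y_a\cap E$. ∎

*Proof of Theorem 6.* Take the DM of Lemma 8, with $E=\Omega$ and no lessons. Suppose that she verifies $(a,b)$ through a tree of suppositions of depth at most $\ell$. Assign each supposition to one of the two statements of which it is a part.

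At a leaf of this tree, let $\alpha$ be the conjunction of $\alpha_a$ with the normal forms of the signed suppositions on that branch assigned to $\varphi_a$. Define $\beta$ from $\beta_b$ in the same way. By **C**, $\alpha\wedge\beta$ is null, so it clashes with itself. Lemma 9(2) tiles $[\![\alpha]\!]\times[\![\beta]\!]$.

Each supposition splits one side of a rectangle in two. The rectangles at the leaves therefore partition $(\Omega\setminus Y_a)\times Y_b$.

Up to normal form, a statement of length at most $s$ has at most $4s-2$ signed parts. Thus at most $(4s)^\ell$ statements $\alpha$ can arise for a given $a$, whatever $b$ is. Each has at most $(\ell+1)s$ leaves. The same holds for $b$.

List the leaves of all these statements as in the proof of Theorem 2. Lemma 11 then applies with $N=s(8s)^\ell$. ∎

*Proof of Theorem 7.* For the upper bounds, let the atom $p_{g,i}$ mean "$g=g_i$," and let $p_0$ be an atom that is never true. Put
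$$\xi_{a,i}=p_0\vee\bigvee_{g\in a}p_{g,i}.$$
Let $\varphi_a$ be the negation of a circuit for $f$ applied to $\xi_{a,1},\dots,\xi_{a,k}$. If $a\subseteq b$, a literate DM perceives $\xi_{a,i}\Rightarrow\xi_{b,i}$. When the circuit has no negations, **C** and **D** carry this through each gate, and **CP** gives $\varphi_b\Rightarrow\varphi_a$. For a general circuit, $\varphi_a$ is a propositional consequence of $\varphi_b$ because $f$ is monotone, and Lemma 12 applies.

For the lower bound, take a transparent description of size $s$. Choose disjoint infinite sets of goods $A_1,\dots,A_k$. For $b\in\prod_iA_i$ and $x\subseteq[k]$, let $b|x=\{b_i:i\in x\}$.

Color $b$ by the tuple $(\varphi_{b|x})_{x\subseteq[k]}$, taken up to a simultaneous one-to-one renaming of atoms. There are finitely many colors. The product Ramsey theorem (Graham, Rothschild and Spencer, 1990) says that every finite coloring of a finite product of infinite sets is constant on some product of two-element subsets. Let $\prod_i\{g_i^0,g_i^1\}$ be such a box.

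Fix the state $\omega=(g^0_1,\dots,g^0_k)$. Let $b^x$ be the member of the box that uses $g^0_i$ exactly for $i\in x$, and put $b^\circ=b^{[k]}$. At $\omega$, both $b^x$ and $b^\circ|x$ lose exactly when $f(x)=1$.

For each $b$ in the box, let $\theta_b$ be the renaming that takes the tuple for $b^\circ$ to the tuple for $b$. For an atom $p$ of $\varphi_{b^\circ}$, let $\operatorname{dep}(p)$ be the set of coordinates on which the function $b\mapsto\theta_b(p)$ depends. Then:

- (i) If $\operatorname{dep}(p)\subseteq x$, then $\theta_{b^x}(p)=p$.
- (ii) If $p$ also occurs in $\varphi_{b^\circ|x}$, then $\operatorname{dep}(p)\subseteq x$. Indeed, $\theta_b(p)$ is then the atom at a fixed position in $\varphi_{b|x}$.

Put $\beta=\varphi_{b^\circ}^*$, and use $\bowtie$ with no lessons. For each statement $\gamma$ at a node of $\beta$, define a monotone Boolean function $h_\gamma$. If $\gamma\bowtie\gamma$, set $h_\gamma\equiv1$. Otherwise:

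- for a literal $\gamma$ with atom $p$, set $h_\gamma(x)=1$ iff $\gamma$ is false at $\omega$ and $\operatorname{dep}(p)\subseteq x$;
- for $\gamma=\gamma_1\wedge\gamma_2$, set $h_\gamma=h_{\gamma_1}\vee h_{\gamma_2}$;
- for $\gamma=\gamma_1\vee\gamma_2$, set $h_\gamma=h_{\gamma_1}\wedge h_{\gamma_2}$.

There are at most $2s$ distinct statements $\gamma$, and each needs at most $k$ gates. Constants can be eliminated from a circuit for a nonconstant function without adding gates. So it remains to show that $h_\beta=f$.

By (i), soundness, and induction on $\gamma$, the equality $h_\gamma(x)=1$ implies that $\theta_{b^x}(\gamma)$ is false at $\omega$. Hence $h_\beta(x)=1$ implies that $b^x$ loses, and so $f(x)=1$.

Conversely, let $f(x)=1$. Then $\alpha=(\neg\varphi_{b^\circ|x})^*$ is true at $\omega$. By transparency and Lemma 8, $\alpha\bowtie\beta$. We claim that $h_\gamma(x)=1$ whenever a node $\gamma$ of $\beta$ clashes with a node $\eta$ of $\alpha$ that is true at $\omega$. Use induction on the derivation.

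- Under (R1), $\gamma$ is a false literal whose atom occurs in $\alpha$, and (ii) applies.
- If (R2) or (R3) is applied to $\eta$, some premise pairs $\gamma$ with a true child of $\eta$.
- If (R2) or (R3) is applied to $\gamma$, the claim follows from the definition of $h_\gamma$.
- Under (R4), the true statement $\eta$ cannot clash with itself, so $\gamma\bowtie\gamma$.

Thus $h_\beta(x)=1$. We conclude that $h_\beta=f$ and $M(f)\le2sk$. ∎
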